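# A Short Proof of the Detectability of Hybridization Cycles from Concordance Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gene trees disagree with one another both through incomplete lineage sorting and through hybridization, so it matters when the second process leaves a trace that the first cannot imitate. Solís-Lemus, Coen and Ané [7] answered this question for quartet concordance factors on level-1 networks. A hybridization cycle with two nodes is never detectable, and a cycle with three or more nodes is detectable under natural conditions on the parameters and the sampling. Their proof solves polynomial systems by computer, one cycle size at a time. We give a one-page proof by hand. For a suitable choice of five taxa, three concordance factors can be read directly from the coalescent process, and they separate the two networks for every cycle with at least three nodes, whatever surrounds it.

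## 1 Introduction

**Background.** A phylogenetic network describes the history of a set of taxa whose lineages can merge as well as split. Each hybridization creates a cycle in the network. The pseudolikelihood method SNaQ [6] estimates a network from its concordance factors (CFs), the probabilities of the three unrooted gene trees on each set of four taxa. Such a method can find a hybridization only if the network without it cannot produce the same CFs. The main theorem of [7] says when this is the case.

**Main findings.** We reprove that theorem in full. For a cycle with $k\ge3$ nodes, we take two taxa from the subgraph at the top of the cycle, two from the subgraph at a parent of the hybrid node, and one from below the hybrid node. A quadratic expression in three of their CFs then equals
$$\alpha\,p\,\gamma(1-\gamma)(1-z)^2 .$$
Here $\gamma$ is the inheritance probability, $z<1$ comes from one path in the cycle, and the rest of the network enters only through the positive factors $\alpha$ and $p$. Removing the hybridization amounts to setting $\gamma$ to $0$ or $1$, which makes the expression vanish.

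**Comparison to [7], [3] and [1].** The proof in [7], which expands on [6], uses four reduction lemmas and eight tables of CF equations, solved with Mathematica for $k=3,4,5$. Baños [3] identifies cycles with $k\ge4$, for generic parameters, by classifying the four-taxon subnetworks and their CFs.

The closest work is that of Allman, Baños, Garrote-Lopez and Rhodes [1]. **The quadratic expression we use is theirs**: up to a factor of 3, it is their $f_{abc}$. They evaluate it from symbolic CF formulas and obtain the factorization above on a five-taxon network with a 3-cycle [1, Proposition 4.5]. In a separate step, they pass to large networks by factoring out the contributions of the subgraphs around the 3-cycle, and our $\alpha$ and $p$ play the same role. To detect larger cycles they rely on [3]. Our treatment of 2-cycles is the known one [6], [1, Lemma 4.1], written out for completeness.

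Our contribution is the observation that, with the five taxa placed as above, one direct calculation covers every $k\ge3$, every surrounding network, and both of the networks being compared. No separate theory of large cycles is needed. The formulas for small networks, the passage from small to large networks, and the computer algebra also drop out.

## 2 Topology identifiability: detecting one hybridization

Let $\mathcal N$ be a binary level-1 semi-directed network with branch lengths $\boldsymbol t$ and inheritance probabilities $\boldsymbol\gamma$. We write $CF(\mathcal N,\boldsymbol t,\boldsymbol\gamma)$ for the list of its CFs under the multispecies network coalescent. The Supplementary Material recalls these standard notions.

**Definition 1 ($k$-cycle).** A hybridization is a *$k$-cycle* if its cycle in $\mathcal N$ has $k$ nodes. Deleting the edges of the cycle leaves $k$ components, which we call the *subgraphs* at these nodes.

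**Definition 2 (Detectability).** Let $\mathcal N'$ be obtained from $\mathcal N$ by deleting one of the two hybrid edges of a given hybridization and suppressing nodes of degree two. The hybridization is *detectable* if
$$CF(\mathcal N,\boldsymbol t,\boldsymbol\gamma)\ne CF(\mathcal N',\boldsymbol t',\boldsymbol\gamma')$$
for all admissible $(\boldsymbol t,\boldsymbol\gamma)$ and all $(\boldsymbol t',\boldsymbol\gamma')$.

In [7] the deleted edge is the minor one, but we allow either. The parameters of $\mathcal N'$ need not be related to those of $\mathcal N$. The assumptions on $\mathcal N$ are those of [7].

- **(A1)** Every branch length lies in $(0,\infty)$ and every inheritance probability lies in $(0,1)$.
- **(A2)** Each subgraph of the cycle of interest contains at least two taxa.

> **Theorem 1** ([7, Theorem 1]). Consider a $k$-cycle hybridization in a level-1 semi-directed network $\mathcal N$ with any number of hybridizations.
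>
> - If $k=2$, it is not detectable. In fact, every choice of parameters on $\mathcal N$ is matched by a choice on $\mathcal N'$.
> - If $k\ge3$ and A1–A2 hold, it is detectable.

We prove Theorem 1 in Section 4.1.

### 2.1 Single-taxon cases and networks of higher level

The proof needs two taxa in only two of the subgraphs, and it never examines the inside of a subgraph. It therefore gives the following statement as well.

> **Corollary 2.** Take a rooted binary network of any level that satisfies A1. Suppose that two directed paths from a non-root node $u$ to a hybrid node $w$ form a cycle, and that the third edge at each node of the cycle is a cut edge. Let $v\neq u$ be a parent of $w$. If the subgraphs at $u$ and $v$ each contain at least two taxa, then no choice of parameters reproduces the CFs once either edge into $w$ is deleted.

## 3 Discussion

**Main findings.** Detectability does not depend on whether the cycle has three nodes, four, or more. In each case a single lineage from below the hybrid node chooses a side of the cycle. Its choice raises one discordance probability and lowers another, leaving their product unchanged. Averaging over the two choices strictly increases the product, and no network without the hybridization can account for the increase.

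**Limitations and future work.** We do not reprove the other results of [7], on the remaining single-taxon cases and on numerical parameters. Detectability is also weaker than identifiability of the whole topology, for which see [1, 2, 3]. Our argument requires a cycle that shares no edge with another cycle. Under the Jukes–Cantor model without a coalescent process, networks with overlapping cycles can be told apart from trees at every nondegenerate parameter value, apart from 2-blobs [4]. It would be interesting to know how far the calculation below extends in that direction.

## 4 Proofs

### 4.1 Proof of Theorem 1: detectability of hybridizations

We use two elementary facts about four lineages, recorded as Lemma 1 in Section 4.3. The first coalescence decides the quartet. If three lineages reach one node before any coalescence, the three quartets are equally likely.

Root $\mathcal N$ outside the cycle of interest. This is always possible: a root on the cycle has a child that is a tree node of the cycle, and the root can be moved to the cut edge leaving that child. The cycle now consists of two directed paths from a top node $u$ to the hybrid node $w$, and the root lies in the subgraph at $u$. We use the same root for $\mathcal N'$.

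***Proof for the 2-cycle.*** Let the two edges from $u$ to $w$ have lengths $t_1,t_2$ and inheritance probabilities $\gamma,1-\gamma$. Two lineages at $w$ reach $u$ without coalescing with probability
$$q=\gamma^2e^{-t_1}+(1-\gamma)^2e^{-t_2}+2\gamma(1-\gamma)\in(0,1].$$
Replace the two edges by one edge of length $-\log q$ and keep all other parameters. This gives parameters on $\mathcal N'$, which satisfy A1 if those on $\mathcal N$ do.

Fix four taxa and run the coalescent below $w$, where the two networks agree. If a coalescence occurs, the quartet is decided. Otherwise, let $m$ be the number of lineages that reach $w$.

- If $m\le1$, both networks carry them unchanged to $u$.
- If $m=2$, both networks carry them to $u$, still distinct with probability $q$ and merged otherwise.
- If $m\ge3$, the three quartets are equally likely in both networks.

The networks also agree on every edge that is not below $u$, so their CFs are equal. ∎

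***Proof for the $k$-cycle, $k\ge3$.*** Since $k\ge3$, the hybrid node has a parent $v\ne u$. Let $\gamma$ be the inheritance probability of the edge $v\to w$. Let $z=e^{-\ell}$, where $\ell$ is the length of the directed path from $u$ to $v$. By A2 we can choose taxa $a,a'$ in the subgraph at $u$, taxa $b,b'$ in the subgraph at $v$, and a taxon $c$ in the subgraph at $w$.

```
           a, a'  (root side)
             |
             u
           .   .
       z .       .
       v           .
      / \         /
  b, b'  \ γ     / 1-γ
          \     /
           \   /
             w
             |
             c
```
*Figure 1: The five taxa. Dotted paths may pass through further nodes of the cycle, and the subgraphs may contain further cycles.*

Define the scaled discordance
$$D(xx'|yy')=\tfrac32\,\bigl(1-CF_{xx'|yy'}\bigr).$$
It can be computed by conditioning. A history that forces the quartet $xx'|yy'$ contributes $0$, and a history that leaves the three quartets equally likely contributes $1$.

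Let $p$ be the probability that $b$ and $b'$ reach $v$ without coalescing. Let $\alpha$ be the value of $D(aa'|yy')$ when $y,y'$ are two distinct lineages started at $u$. The lineages of $a$ and $a'$ never enter an edge below $u$. Hence, for any two taxa $y,y'$ below $u$,
$$D(aa'|yy')=\alpha\cdot\Pr(y\text{ and }y'\text{ reach }u\text{ without coalescing}).$$

We now compute three discordances. The calculation is valid for all parameter values, including $\gamma=0$ and $\gamma=1$.

1. The lineages $b,b'$ must stay distinct up to $v$, and then along the path to $u$. Thus
$$D(aa'|bb')=\alpha\,p\,z. \tag{1}$$

2. With probability $\gamma$, the lineage $c$ goes to $v$ and shares the path to $u$ with $b$. Otherwise it first meets $b$ at $u$. Thus
$$D(aa'|bc)=\alpha\,(\gamma z+1-\gamma). \tag{2}$$

3. For $D(bb'|ac)$, only histories in which $b,b'$ reach $v$ distinct can contribute. If $c$ also goes to $v$, three lineages meet there and the contribution is $1$. If $c$ takes the other side, then either $b,b'$ coalesce on the path to $u$, contributing $0$, or with probability $z$ three lineages meet at $u$, contributing $1$. Thus
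$$D(bb'|ac)=p\,\bigl(\gamma+(1-\gamma)z\bigr). \tag{3}$$

Since $(\gamma z+1-\gamma)(\gamma+(1-\gamma)z)=z+\gamma(1-\gamma)(1-z)^2$, we obtain
$$\boxed{\;D(aa'|bc)\,D(bb'|ac)-D(aa'|bb')=\alpha\,p\,\gamma(1-\gamma)(1-z)^2.\;} \tag{4}$$

*On $\mathcal N$, expression (4) is positive.* By A1 we have $0<\gamma<1$, and also $z<1$ because $v\ne u$. All lengths are finite, so with positive probability $a,a',b,b'$ reach the root with no coalescence. Therefore $D(aa'|bb')>0$, and (1) gives $\alpha p>0$.

*On $\mathcal N'$, expression (4) is zero.* Given any parameters on $\mathcal N'$, restore the suppressed nodes, dividing lengths arbitrarily. Then restore the deleted edge with inheritance probability $0$. No lineage uses that edge, so the CFs do not change. They are thus the CFs of $\mathcal N$ at parameters with $\gamma\in\{0,1\}$, where the right side of (4) vanishes.

The left side of (4) depends only on the CFs. Hence $\mathcal N$ and $\mathcal N'$ never have the same CFs. ∎

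### 4.2 Proof of Corollary 2

Hybrid edges are never cut edges, so $w$ is the only hybrid node on the cycle. The root lies in the subgraph at $u$, and the five taxa can be chosen as in Figure 1. The proof for $k\ge3$ uses nothing else about the shape of the network, so it applies word for word. ∎

### 4.3 Auxiliary lemma

Both facts below are standard; see for example [3] and the proof of [1, Proposition 4.3].

**Lemma 1.** *Run the coalescent for four taxa on all edges below a node $s$, and condition on the outcome.*

1. *If a coalescence has occurred, and the first one joined the lineages of $y$ and $y'$, then the gene quartet separates $y,y'$ from the other two taxa.*
2. *If no coalescence has occurred and at least three lineages are at $s$, then each quartet has probability $1/3$.*

*Proof.* In the first case, $y$ and $y'$ form a cherry of the four-leaf gene tree. In the second, the rules for the remainder of the process do not depend on the names of the lineages. Its law is therefore invariant under permutations of three lineages at $s$, and these permutations act transitively on the three quartets. ∎

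## Supplementary Material

### A Definitions and notation

A *rooted binary network* is a finite directed acyclic graph, with parallel edges allowed, whose nodes are of four kinds:

- one root, with two outgoing edges;
- tree nodes, with one incoming and two outgoing edges;
- hybrid nodes, with two incoming *hybrid edges* and one outgoing edge;
- leaves, with one incoming edge, labeled by the taxa.

Each edge has a length in $[0,\infty)$. The two edges into a hybrid node have inheritance probabilities $\gamma\in[0,1]$ and $1-\gamma$. As usual, no node other than the root lies on every path from the root to a leaf.

The *semi-directed* network is obtained by forgetting the directions of the non-hybrid edges and suppressing the root, adding the lengths of its two edges. A network is *level-1* if its cycles, taken without regard to direction, are edge-disjoint. Each cycle then has exactly one hybrid node [3, Lemma 3], and the third edge at any non-root node of a cycle is a cut edge.

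### B Probability model and concordance factors

In the multispecies network coalescent [5, 8], one lineage starts at each sampled leaf and moves toward the root. Within an edge, each pair of lineages coalesces at rate $1$, so two lineages cross an edge of length $t$ without coalescing with probability $e^{-t}$. At a hybrid node, each lineage independently chooses an incoming edge according to the inheritance probabilities. Lineages that reach the root continue in an edge of infinite length. The process can be run one edge at a time, in any order that treats lower edges first.

The concordance factor $CF_{xx'|yy'}$ is the probability that the unrooted gene tree of $x,x',y,y'$ has the split $xx'|yy'$.

All rootings of a level-1 semi-directed network with given parameters have the same CFs; see [3, Section 5] or [1, Lemma 3.2]. The statement extends to boundary parameter values by continuity. This fact is what makes $CF(\mathcal N,\boldsymbol t,\boldsymbol\gamma)$ well defined, so it is presupposed by the statement of Theorem 1. It is the only result about CFs that we quote, and we use it only to place the root.
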